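\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\dd{\,\mathrm{d}}
\def\E{\mathrm{E}}
\def\Ub{\bm{U}}
\def\ub{\bm{u}}
\def\bth{\bm{\theta}}
\def\hth{\hat{\bm{\theta}}}
\def\hH{\widehat{H}}
\def\hV{\widehat{V}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the consistency of proxies in high-dimensional factor copula models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1-factor, bi-factor and oblique factor copula models, a latent variable can be estimated by its conditional expectation given the data under the fitted model. Fan and Joe showed that these proxies are consistent as the sample size and the number $D$ of observed variables increase. Their proof combines maximum likelihood asymptotics, Laplace expansions and Lipschitz bounds for the proxies. We give a single elementary proof for all three models that uses none of these. It needs only first derivatives of the log-likelihood, and no convexity. Under local convexity, Jensen's inequality also gives the rate $D^{-1/2}$ plus the root mean square error of the parameter estimates, in the bi-factor model as well as the other two.
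\end{abstract}

\begin{keyword}
bi-factor \sep factor copula \sep latent variable \sep oblique factor \sep posterior concentration \sep proxy variables
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

A factor copula model describes many dependent variables by linking each of them, through bivariate copulas, to a few latent variables \cite{KJ13,KJ15}. Its likelihood is an integral over the latent variables, so fitting is much cheaper if these can be replaced by accurate estimates, called proxies. Krupskii and Joe \cite{KJ22} built proxies from unweighted averages. Fan and Joe \cite{FJ} used conditional expectations, which are the copula analogue of regression factor scores and are available for the bi-factor model too.

The main result of \cite{FJ}, Theorem~13 there, says that these proxies, computed with estimated parameters, converge to the latent variables as the sample size $N$ and the dimension $D$ increase. Its proof has two halves. The first treats the known model (Theorems~5 and~7, Corollary~6). The theory of \cite{BG} locates the maximum likelihood estimate of the latent variable, and Laplace approximations show that the proxy is close to it. The second half (Lemmas~9 and~10) shows that the proxy is Lipschitz in the parameters, by applying the second-order expansion of \cite{TKK} to each coordinate of its gradient. Both halves are carried out separately for the 1-factor and bi-factor models.

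In this paper we prove the theorem without either half. The idea is to measure the effect of estimation on the log-likelihood instead of on the proxy. The averaged log-likelihood at the true latent value exceeds that at distant values by a fixed gap. Estimating the parameters changes it by $o_p(1)$, which cannot close the gap, so distant values receive exponentially small weight. In the bi-factor model, the global proxy enters the group proxies as one more estimated parameter. The proof uses only the mean value theorem and Markov's inequality. Since \cite{FJ} leaves its regularity conditions partly unspecified, we state explicit ones and derive them from the hypotheses of \cite{FJ} in Appendix~\ref{app-hyp}.

The tools are classical. Bounding the numerator and denominator of a posterior probability separately goes back to Schwartz \cite{Schwartz}. The closest earlier result is Miller's concentration theorem for generalized posteriors \cite[Theorem~3(2)]{Miller}. Our Assumption~\ref{A1}, and Steps~1 and~3 of our proof, follow its pattern, and Step~2 is a form of the information inequality, which serves the same purpose in \cite[Section~5.1]{Miller}. For the rate we use an exponential moment bound of a kind familiar from PAC-Bayesian analysis \cite{Zhang}, and we control the score by local likelihood ratios, in the spirit of \cite{LY}. Our contribution is to show that these devices, applied directly to the fitted likelihood, replace the whole argument of \cite{FJ}.

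Related results are known for other latent variable models. Posterior normality of latent traits with known item parameters is proved in \cite{CS,KK}. Cui and Xu \cite{CX} allow estimated parameters, for log-densities that are concave in a linear predictor and with $D$ polynomially related to $N$. Neither restriction is made here.

Section~\ref{sec-models} recalls the models, and Section~\ref{sec-proxies} puts all proxies in one form. Section~\ref{sec-cons} has the consistency theorem and its proof. Section~\ref{sec-rate} gives the rate of convergence, and Section~\ref{sec-disc} discusses further questions.

\section{Factor copula models}\label{sec-models}

All observed and latent variables are $U(0,1)$. Each linking copula has a positive density $c(u,v)$, which is a probability density in $u$ for every $v\in(0,1)$. In the grouped models, $\Ub=(\Ub_1,\ldots,\Ub_G)$, where $G$ is fixed, group $g$ has $d_g$ variables, and $D=\sum_g d_g$.

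\medskip\noindent\textbf{1-factor copula model.} The density of $(\Ub,V)$ is $\prod_{j=1}^D c_j(u_j,v)$.

\medskip\noindent\textbf{Bi-factor copula model.} The latent variables $V_0,V_1,\ldots,V_G$ are independent. Their joint density with $\Ub$ is $\prod_{g=1}^G p_g(\ub_g,v_0,v_g)$, where
\[
p_g(\ub_g,v_0,v_g)=\prod_{j=1}^{d_g}c_{jg,0}(u_{jg},v_0)\,c_{jg}\bigl(C_{jg,0}(u_{jg}|v_0),v_g\bigr)
\]
and $C_{jg,0}(\cdot|v_0)$ is the cdf with density $c_{jg,0}(\cdot,v_0)$. The density of $(\Ub,V_0)$ is
\[
p_0(\ub,v_0)=\prod_{g=1}^G\int_0^1p_g(\ub_g,v_0,v_g)\dd v_g .
\]

\medskip\noindent\textbf{Oblique factor copula model.} The latent variables $V_1,\ldots,V_G$ have an arbitrary copula. Given them, the $U_{jg}$ are independent with densities $c_{jg}(\cdot,V_g)$.

\medskip
Number the observed variables from $1$ to $D$. Let $\bth_j$ collect the parameters of the one or two copulas attached to variable $j$, and let $\bth=(\bth_1,\ldots,\bth_D)$. Let $\hth$ be an estimate from a sample of size $N$, with root mean square error
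\[
\delta=D^{-1/2}\|\hth-\bth\|=\Bigl(D^{-1}\sum_{j=1}^D\|\hth_j-\bth_j\|^2\Bigr)^{1/2}.
\]
We consider one observation vector of the sample and omit its index. The estimate $\hth$ may depend on this vector in any way. Limits are taken along any sequence on which $N$, $D$ and all $d_g$ tend to infinity.

\section{A common form for the proxies}\label{sec-proxies}

Each proxy of \cite[Section~3.2]{FJ} is a fitted version of $\E(V|X)$, for a target $V$ and a vector $X$ listed in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
proxy & target $V$ & $X$ & density $p(x,v)$ of $(X,V)$\\
\midrule
1-factor & $V$ & $\Ub$ & $\prod_j c_j(u_j,v)$\\
bi-factor, global & $V_0$ & $\Ub$ & $p_0(\ub,v)$\\
bi-factor, group $g$ & $V_g$ & $(\Ub_g,V_0)$ & $p_g(\ub_g,v_0,v)$\\
oblique, group $g$ & $V_g$ & $\Ub_g$ & $\prod_j c_{jg}(u_{jg},v)$\\
\bottomrule
\end{tabular}
\caption{The four kinds of proxy.}\label{tab}
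\end{table}

Let $H(v)=-D^{-1}\log p(X,v)$, evaluated at $\bth$. Let $\hH$ be the same function with $\hth$ in place of $\bth$ and, in the third row, with the global proxy $\hV_0$ in place of $V_0$. Every proxy is then
\begin{equation}\label{eq-proxy}
\hV=\frac{\int_0^1 v\,e^{-D\hH(v)}\dd v}{\int_0^1 e^{-D\hH(v)}\dd v}.
\end{equation}

Only one property of the model will be used. Since $V$ is uniform, $p(\cdot,v)$ is the conditional density of $X$ given $V=v$. Let $W$ be a constant or a function of $V$, and put $p(x,w)=0$ for $w\notin(0,1)$. Then $\E\{p(X,W)/p(X,V)\mid V\}=\int p(x,W)\dd x\le1$, and Markov's inequality gives
\begin{equation}\label{eq-LR}
\Pr\{H(W)\le H(V)-t/D\}\le e^{-t},\qquad t>0.
\end{equation}

\section{Consistency with estimated parameters}\label{sec-cons}

From here on, inequalities between random quantities are asserted on events whose probability tends to one. The letter $M$ denotes a sequence that is $O_p(1)$, and primes denote derivatives in $v$.

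\begin{assumption}\label{A1}
For each proxy there are an open interval $J$ with $V\in J\subseteq(0,1)$, a function $L$ and a number $\kappa>0$, which may be random but do not depend on $D$ or $N$, such that the following hold.
\begin{enumerate}
\item[(a)] $H(v)\to L(v)$ in probability for each $v\in(0,1)$. The function $L$ is continuous on the closure $\bar J$ and has exactly one minimizer there.
\item[(b)] For all $v\in J$, $|H'(v)|\le M$, and $\|\partial H(v)/\partial\bth\|\le MD^{-1/2}$ along the segment from $\bth$ to $\hth$. For a bi-factor group proxy, the second bound holds for all $v_0$ in a fixed neighborhood of $V_0$, and on this neighborhood $|\partial H(v)/\partial v_0|\le M$ at $\bth$.
\item[(c)] $\hH\ge\min_{\bar J}L+\kappa$ on $(0,1)\setminus J$.
\end{enumerate}
\end{assumption}

The basic case is $J=(0,1)$, in which (c) is empty. A smaller $J$ is allowed so that the derivatives need only be bounded locally. The bound on $\partial H/\partial\bth$ holds whenever $\|\partial\log p/\partial\bth_j\|\le M$ for all $j$.

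\begin{theorem}[Consistency of the proxies in the three models]\label{T1}
Let Assumption~\ref{A1} hold and let $\delta=o_p(1)$. Then
\begin{enumerate}
\item[(1)] $\hV-V=o_p(1)$ in the 1-factor model;
\item[(2)] $\hV_g-V_g=o_p(1)$ for $g\in\{0,1,\ldots,G\}$ in the bi-factor model;
\item[(3)] $\hV_g-V_g=o_p(1)$ for $g\in\{1,\ldots,G\}$ in the oblique factor model.
\end{enumerate}
The condition on $\delta$ holds if all $\bth_j$ and $\hth_j$ lie in a fixed bounded set and $\hth_j-\bth_j=O_p(N^{-1/2})$ uniformly in $j$.
\end{theorem}

\begin{proof}
If the bounded set has diameter $B$, then $\E\delta^2\le\epsilon^2+B^2\max_j\Pr(\|\hth_j-\bth_j\|>\epsilon)$ for every $\epsilon>0$. This gives the last assertion.

Put $\Delta=\delta+|\hV_0-V_0|$ for a bi-factor group proxy, and $\Delta=\delta$ for the others. It suffices to show that $\Delta=o_p(1)$ implies $\hV-V=o_p(1)$. In the bi-factor model we apply this first to $\hV_0$ and then to the group proxies.

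\smallskip\noindent\emph{Step 1: $H$ and $\hH$ converge to $L$ uniformly on $J$.}
By (b) and the mean value theorem, changing first $v_0$ (if present) and then $\bth$,
\begin{equation}\label{eq-plug}
\sup_J|\hH-H|\le M\Delta=o_p(1).
\end{equation}
Let $\omega$ be the modulus of continuity of $L$ on $\bar J$. If $J$ is longer than $2/m$, each point of $J$ is within $1/m$ of a point $k/m\in J$, so
\[
\sup_J|H-L|\le\max_{0<k<m}|H(k/m)-L(k/m)|+M/m+\omega(1/m).
\]
For fixed $m$ the maximum is $o_p(1)$ by (a). Letting $m\to\infty$ afterwards gives $\sup_J|H-L|=o_p(1)$.

\smallskip\noindent\emph{Step 2: the minimizer of $L$ is $V$.}
For each rational $w\in(0,1)$, \eqref{eq-LR} gives $H(w)\ge H(V)-o_p(1)$. By (a) and Step~1, $L(w)\ge L(V)$ almost surely. By continuity, $V$ is the minimizer of $L$ on $\bar J$.

\smallskip\noindent\emph{Step 3: distant values have negligible weight.}
Fix $\epsilon>0$. Let $\gamma$ be the smaller of $\kappa$ and $\frac12\inf\{L(v)-L(V):v\in\bar J,\ |v-V|\ge\epsilon\}$. By Step~2, uniqueness of the minimizer and compactness, $\gamma>0$. Step~1, condition (c) and the continuity of $L$ give
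\begin{equation}\label{eq-gap}
\hH(v)\ge L(V)+\gamma\quad\text{if }|v-V|\ge\epsilon,
\qquad
\hH(v)\le L(V)+\gamma/2\quad\text{if }V\le v\le V+1/D.
\end{equation}
Hence, by \eqref{eq-proxy},
\[
|\hV-V|\le\epsilon+\frac{\int_{|v-V|\ge\epsilon}e^{-D\hH(v)}\dd v}{\int_V^{V+1/D}e^{-D\hH(v)}\dd v}
\le\epsilon+De^{-D\gamma/2}.
\]
The last term tends to $0$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{remark}
Theorem~\ref{T1} contains Theorem~13 of \cite{FJ}; see Appendix~\ref{app-hyp}. Monotone dependence, local convexity, higher derivatives and the rate $N^{-1/2}$ are not needed, and $N$ and $D$ may grow at unrelated speeds. Uniqueness of the minimizer is what excludes unidentifiable latent variables, such as those in \cite[Theorem~1]{FJ}.
\end{remark}

\section{Rate of convergence}\label{sec-rate}

A rate requires curvature at the minimum.

\begin{assumption}\label{A2}
For each proxy there are $h,\lambda>0$, which may be random but do not depend on $D$ or $N$, such that $I=[V-h,V+h]\subset J$ and, on $I$,
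\begin{enumerate}
\item[(a)] $\lambda\le H''\le M$;
\item[(b)] the bounds of Assumption~\ref{A1}(b) also hold with $H'$ in place of $H$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Rate of convergence of the proxies in the three models]\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $\delta=o_p(1)$. Then every proxy satisfies
\[
\hV-V=O_p(D^{-1/2}+\delta).
\]
In particular, the rate is $D^{-1/2}+N^{-1/2}$ if $\max_j\E\|\hth_j-\bth_j\|^2=O(N^{-1})$.
\end{theorem}

The proof is in Appendix~\ref{app-rate}. It again uses no expansion of the integrals. For the bi-factor copula model, \cite{FJ} states consistency without a rate.

\begin{remark}
The choice $\hth=\bth$ gives the results for a known model. In \cite{FJ} these are stated for fixed values of the latent variables (Theorems~5 and~7, Corollary~6). Appendix~\ref{app-fixed} shows that our proofs cover that form too.
\end{remark}

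\section{Discussion and further research}\label{sec-disc}

The proofs use only the representation \eqref{eq-proxy} and the inequality \eqref{eq-LR}. They therefore apply to other factor structures in which the latent variables are estimated one after another, each conditionally on earlier proxies, whenever the assumptions hold at every stage. Two questions are left open here.

(a) Under residual dependence, \eqref{eq-LR} can fail. Steps~1 and~3 still show that the proxy converges to the minimizer of $L$, if that point lies in $J$. A rate would need a separate bound on the score.

(b) As in \cite{FJ}, we take the margins as known and consider one observation vector at a time. A theory for copula parameters re-estimated from the proxies would have to account for estimated margins and for the $N$ proxy errors jointly.

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{0}
\section*{Appendices}

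\section{Derivations concerning the assumptions}

\subsection{The hypotheses of Fan and Joe imply Assumptions~\ref{A1} and~\ref{A2}}\label{app-hyp}

The averaged negative log-likelihoods $\bar L_D$, $\bar L_{0D}$, $\bar L_{gD}$ and $\bar L_D^{(g)}$ of \cite{FJ} are the functions $H$ for the four rows of Table~\ref{tab}. The following hypotheses are imposed on each of them, either in Theorem~13 of \cite{FJ} or in the lemmas on which it rests.

\begin{enumerate}
\item[(F1)] Along the realized sequence, $H$ has a limit $L$ with a global minimum, at which $L$ is strictly locally convex. We read this as Laplace's method requires: the minimum is attained at one point only, it is not approached at $0$ or $1$, and $L''>0$ at the minimizer.
\item[(F2)] Regularity conditions such as those of \cite{BG} hold, with the latent values as parameters. We use only their standard consequences. The first and second derivatives of $H$ in the latent values are $O_p(1)$ at the true values, and the third derivatives are bounded by some $T$ that does not depend on $D$.
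\item[(F3)] The derivatives $\partial\log p/\partial\bth_j$ and $\partial^2\log p/\partial\bth_j\partial v$ are uniformly bounded on a ball containing $\bth$ and $\hth$ (Lemmas~9 and~10 of \cite{FJ}).
\item[(F4)] The parameter space is bounded, and $\hth_j-\bth_j=O_p(N^{-1/2})$ uniformly in $j$ (Lemma~12 of \cite{FJ}).
\end{enumerate}

Take $J=(0,1)$, so that Assumption~\ref{A1}(c) is empty. By (F2) and Taylor's theorem, the first and second derivatives of $H$ in the latent values are uniformly bounded by some $M=O_p(1)$. Together with (F3), this gives Assumptions~\ref{A1}(b) and~\ref{A2}(b) and the upper bound in Assumption~\ref{A2}(a). The limit $L$ is Lipschitz with constant $\liminf M$, which is almost surely finite by Fatou's lemma. So $L$ extends continuously to $[0,1]$, and (F1) gives Assumption~\ref{A1}(a). Finally, (F4) is the condition in the last sentence of Theorem~\ref{T1}.

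The lower bound in Assumption~\ref{A2}(a) remains; it is needed only for Theorem~\ref{T2}. By Step~2 and (F1), $\lambda=L''(V)/4$ is positive. Choose $h$ so small that $I\subset J$, $2Th\le\lambda$ and
\[
h^{-2}\{L(V+h)-2L(V)+L(V-h)\}\ge3\lambda.
\]
By Step~1, the same difference quotient of $H$ is at least $2\lambda$. It equals $H''(\xi)$ for some $\xi\in I$, so $H''\ge2\lambda-2Th\ge\lambda$ on $I$.

One may instead read (F2) and (F3) as holding only on a neighborhood $J$ of the minimizer. Laplace's method then needs the log-likelihood outside $J$ to stay a fixed distance below its maximum; see \cite[Theorems~4 and~5]{Miller}. The method is applied in \cite{FJ} at every parameter value between $\bth$ and $\hth$, and at $\hth$ this requirement is Assumption~\ref{A1}(c). The rest of the derivation is unchanged.

\subsection{Fixed values of the latent variables}\label{app-fixed}

Condition on all the latent variables, and suppose that the assumptions hold under the conditional law. For the first, third and fourth rows of Table~\ref{tab}, the derivation of \eqref{eq-LR} is unchanged. This gives Theorem~5 and Corollary~6 of \cite{FJ}, including their rate $D^{-1/2}$.

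For Theorem~7 of \cite{FJ}, which asserts consistency in the bi-factor model, only Step~2 for $\hV_0$ needs a change. The conditional density of $\Ub$, evaluated at the data, is $q=\prod_g p_g(\Ub_g,V_0,V_g)$. Markov's inequality gives $p_0(\Ub,w)/q=O_p(1)$ for each $w$. Restrict the $g$th integral in $p_0$ to $[V_g,V_g+1/D]$ and use $|H'|\le M$ for the group proxies. This gives $p_0(\Ub,V_0)\ge q\,(D^{-1}e^{-M})^G$. Hence $H(w)\ge H(V_0)-o_p(1)$, as Step~2 requires.

\subsection{Two examples}

Consider a 1-factor model with scalar parameters $\theta_j$ drawn independently from a distribution on a compact interval $\Theta$, and with estimates in $\Theta$. By the law of large numbers, $L(v)=-\E\{\log c(U_1,v;\theta_1)\mid V\}$. Thus $L(v)-L(V)$ is an averaged Kullback--Leibler divergence. In both examples it is positive for $v\ne V$, because different values of $v$ give different conditional distributions.

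\medskip\noindent\textbf{Frank links}, $\Theta\subset(0,\infty)$. Here $\log c$ is smooth on $[0,1]^2\times\Theta$, so Assumption~\ref{A1} holds with $J=(0,1)$.

\medskip\noindent\textbf{Gaussian links}, $\Theta\subset(0,1)$. The derivatives of $\log c$ are unbounded as $v$ tends to $0$ or $1$, so take $J=(V/2,(1+V)/2)$. On $J$ they are bounded by a multiple of $1+\Phi^{-1}(U_j)^2$, which gives (b). Steps~1 and~2 do not use (c). They show that, for some $\kappa>0$, the values of $\hH$ at both ends of $J$ exceed $L(V)+\kappa$, while $\hH(V)<L(V)+\kappa$. Since $\hH$ is convex in $\Phi^{-1}(v)$, (c) follows.

\section{Proof of Theorem~\ref{T2}}\label{app-rate}

\begin{lemma}\label{L}
Let $\mu>0$, $r\ge0$ and $a,b\in\mathbb{R}$. Let $F$ be measurable, with $F(v)\ge b+\mu(v-a)^2$ on $(0,1)$ and $F\le b+r$ on a subinterval of length $D^{-1/2}$. Then the mean $\bar v$ of the density proportional to $e^{-DF}$ on $(0,1)$ satisfies
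\[
(\bar v-a)^2\le\frac{2r}{\mu}+\frac{\log(2\pi/\mu)}{D\mu}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
e^{D\mu(\bar v-a)^2/2}
\le\frac{\int_0^1e^{D\mu(v-a)^2/2}\,e^{-DF(v)}\dd v}{\int_0^1e^{-DF(v)}\dd v}
\le\frac{e^{-Db}\int_{\mathbb{R}}e^{-D\mu x^2/2}\dd x}{D^{-1/2}e^{-D(b+r)}}
=e^{Dr}\sqrt{2\pi/\mu}.
\]
Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Define $\Delta$ as before; by Theorem~\ref{T1}, $\Delta=o_p(1)$. For $x=\pm D^{-1/2}$, inequality \eqref{eq-LR} with $W=V+x$ and Taylor's theorem give
\[
-O_p(D^{-1})\le H(V+x)-H(V)\le xH'(V)+M/(2D).
\]
Using both signs, we get $H'(V)=O_p(D^{-1/2})$. As in \eqref{eq-plug}, Assumption~\ref{A2}(b) gives $\sup_I|\hH'-H'|\le M\Delta$. Put $s=|H'(V)|+M\Delta$, so that $s=O_p(D^{-1/2}+\Delta)$. By Assumption~\ref{A2}(a),
\begin{equation}\label{eq-sand}
\lambda x^2/2-s|x|\le\hH(V+x)-\hH(V)\le Mx^2/2+s|x|,\qquad|x|\le h.
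\end{equation}
For $|x|\ge h$, \eqref{eq-gap} with $\epsilon=h$ gives $\hH(V+x)-\hH(V)\ge\gamma/2\ge\gamma x^2/2$. So, with $\mu=\min(\lambda,\gamma)/4$,
\[
\hH(V+x)-\hH(V)\ge2\mu x^2-s|x|\ge\mu x^2-s^2/(4\mu)\qquad\text{whenever }V+x\in(0,1).
\]
This bound, and the upper bound in \eqref{eq-sand} for $0\le x\le D^{-1/2}$, allow us to apply Lemma~\ref{L} with
\[
F=\hH,\qquad a=V,\qquad b=\hH(V)-\frac{s^2}{4\mu},\qquad r=\frac{s^2}{4\mu}+\frac{s}{\sqrt D}+\frac{M}{2D}.
\]
Therefore $\hV-V=O_p(D^{-1/2}+\Delta)$. This is the claim when $\Delta=\delta$. For a bi-factor group proxy, the claim for $\hV_0$ gives $\Delta=O_p(D^{-1/2}+\delta)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} R.~A. Bradley, J.~J. Gart, The asymptotic properties of ML estimators when sampling from associated populations, Biometrika 49 (1962) 205--214.

\bibitem{CS} H.-H. Chang, W. Stout, The asymptotic posterior normality of the latent trait in an IRT model, Psychometrika 58 (1993) 37--52.

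\bibitem{CX} C. Cui, G. Xu, Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions, arXiv:2609.16653 (2026).

\bibitem{FJ} X. Fan, H. Joe, High-dimensional factor copula models with estimation of latent variables, arXiv:2205.14487 (2022). Result numbers refer to the arXiv version.

\bibitem{KK} M.~J.~K. Kornely, M. Kateri, Asymptotic posterior normality of multivariate latent traits in an IRT model, Psychometrika 87 (2022) 1146--1172.

\bibitem{KJ13} P. Krupskii, H. Joe, Factor copula models for multivariate data, J. Multivariate Anal. 120 (2013) 85--101.

\bibitem{KJ15} P. Krupskii, H. Joe, Structured factor copula models: theory, inference and computation, J. Multivariate Anal. 138 (2015) 53--73.

\bibitem{KJ22} P. Krupskii, H. Joe, Approximate likelihood with proxy variables for parameter estimation in high-dimensional factor copula models, Statist. Papers 63 (2022) 543--569.

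\bibitem{LY} L. Le Cam, G.~L. Yang, Asymptotics in Statistics: Some Basic Concepts, 2nd ed., Springer, New York, 2000.

\bibitem{Miller} J.~W. Miller, Asymptotic normality, concentration, and coverage of generalized posteriors, J. Mach. Learn. Res. 22 (2021); arXiv:1907.09611.

\bibitem{Schwartz} L. Schwartz, On Bayes procedures, Z. Wahrscheinlichkeitstheorie verw. Gebiete 4 (1965) 10--26.

\bibitem{TKK} L. Tierney, R.~E. Kass, J.~B. Kadane, Fully exponential Laplace approximations to expectations and variances of nonpositive functions, J. Amer. Statist. Assoc. 84 (1989) 710--716.

\bibitem{Zhang} T. Zhang, From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation, Ann. Statist. 34 (2006) 2180--2210.

\end{thebibliography}

\end{document}
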